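# A Short Proof of Vanishing Regret in Noise-Free Adaptive Incentive Design

Claude

*Autonomous unpublished manuscript*

**Abstract—** In adaptive incentive design, a planner steers agents toward a target while learning their costs. For quadratic games with exactly observed equilibria, Vasileiou, Zhang and Zhang proposed switching between Gaussian probes and incentives computed from a least-squares estimate, and stated that the average regret vanishes. We give a short, self-contained proof based on one telescoping inequality. It needs no law of large numbers, no theorem on stochastic regression and no analysis of individual phases. For nonredundant monomial kernels, the average regret vanishes almost surely on the event that the regressors are not square summable, and the cumulative regret is then polylogarithmic. This event is certain if one kernel is linear, as in the original example. Outside it, the responses tend to the origin. Examples show that the statement is false without conditions on the kernels.

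## I. INTRODUCTION

In an incentive problem, a planner announces payments and self-interested agents respond to them. The model comes from economics [1] and has long been studied as a feedback problem [2], with applications to energy, traffic and data markets [3]. A planner who does not know the agents' costs must choose payments that both reveal those costs and produce the desired behavior.

Ratliff and Fiez [4] learn the costs from repeated play under a persistence of excitation hypothesis. Vasileiou, Zhang and Zhang [5] generate the excitation by occasional Gaussian probing, in the tradition of [9]. Their main result [5, Theorem 3], stated without proof, is that the resulting switching law has vanishing average regret. The closest proof we know is in their later paper [6]. It combines the least-squares bound of Lai and Wei [8], a strong law of large numbers for the re-indexed probes, Weyl's inequality, and a case analysis over phases that bounds the least eigenvalue from both sides and counts the probes. The sequel [7] is organized around the same intermediate statements. Both papers allow noise, which we do not treat. They also use compact action sets, deterministic thresholds and an estimator that is frozen between probes, so their theorems do not cover the law of [5].

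We prove the regret theorem of [5] without any of these four tools. Each probe lowers the trace of the least-squares matrix $\Delta_k$, in expectation, by a fixed multiple of $\|\Delta_k\|^2$. Hence $\|\Delta_k\|^2$ is summable over the probing times, however they are scheduled. The planner probes only when $\Delta_k$ is large, so probing is cheap. It exploits only when $\Delta_k$ is small, so exploitation is accurate. The printed statement needs conditions on the kernels, and Theorem 3 identifies exactly when its conclusion holds. We also give corrected forms of the two auxiliary theorems of [5].

The ingredients have earlier sources. Lemma 1 and the summability of normalized prediction errors are classical for noise-free least squares [10, Ch. 3], and they are what makes [8] unnecessary here. Telescoping a function of $\Delta_k$ is the idea behind the elliptical potential lemmas [8], [11], [12]. Deducing excitation from the nonvanishing of a polynomial appears in [6, Lemma 3] and, for analytic features, in [13]. Our contribution is to use the telescoped trace in place of eigenvalue growth and probe counting.

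## II. PROBLEM FORMULATION AND EXCITATION BY GAUSSIAN INCENTIVES

We use the model of [5], and write $\|\cdot\|$ for the Euclidean and spectral norms. Agent $i\in\{1,\dots,n\}$ chooses $x_i\in\mathbb R$ and pays

$$c_i(x,p)=\tfrac12 m_{ii}x_i^2+\sum_{j\ne i}m_{ij}x_ix_j+p_ix_i. \tag{1}$$

The planner chooses $p\in\mathbb R^n$ and wants the response to be $x^d$, but does not know $M=[m_{ij}]$. It writes $c_i=\Phi_i^\top(x)\theta_i^*+p_ix_i$, where $\Phi_i$ is a known vector of $m$ monomials, called kernels, and $\theta_i^*$ is unknown. Put $\theta^*=(\theta_i^*)_{i=1}^n$ and

$$V(x)=\operatorname{diag}\left(\frac{\partial\Phi_1}{\partial x_1},\dots,\frac{\partial\Phi_n}{\partial x_n}\right)\in\mathbb R^{nm\times n}.$$

Differentiating the two expressions for $c_i$ gives

$$V^\top(x)\theta^*=Mx\qquad\text{for all }x. \tag{2}$$

**Assumption 1.** *Each $m_{ii}$ is positive and $M$ is nonsingular.*

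**Assumption 2.** *After issuing $p_k$, the planner observes without error the Nash equilibrium*

$$x_{k+1}=-M^{-1}p_k. \tag{3}$$

**Assumption 3.** *The kernels are nonredundant: for each $i$, the monomials in $\Phi_i$ are distinct and divisible by $x_i$.*

**Remark.** Assumptions 1 and 2 are the setting of [5]. Assumption 3 is not written there, but Example 2 shows that it is necessary. It is equivalent to saying that, for every $u\neq0$, the polynomial map $V^\top(\cdot)u$ is not identically zero.

Write $V_k=V(x_{k+1})$. From any fixed $\theta_0$ and $\Delta_0=\epsilon^{-1}\mathbb I$ with $\epsilon>0$, the planner runs recursive least squares:

$$\theta_{k+1}=\theta_k-L_k(V_k^\top\theta_k+p_k), \tag{4}$$

$$L_k=\Delta_kV_k(\mathbb I+V_k^\top\Delta_kV_k)^{-1}, \tag{5}$$

$$\Delta_{k+1}=\Delta_k-L_kV_k^\top\Delta_k. \tag{6}$$

We set

$$\tilde\theta_k=\theta_k-\theta^*,\qquad S_k=\sum_{t<k}V_tV_t^\top,\qquad \lambda_k=\lambda_{\min}(S_k),\qquad T_k=\operatorname{tr}S_k=\sum_{t<k}\|V_t\|_F^2.$$

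The first theorem replaces [5, Theorem 1], whose printed constants fail (Example 4). It is proved in the Appendix, and no other result here depends on it.

**Theorem 1.** *Let Assumptions 1–3 hold and let $p_k\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Let $d$ be the largest degree of an entry of $V$, let $K=\binom{n+d}{d}$, and let $s_-\le s_+$ be the extreme singular values of $M^{-1}\Sigma^{1/2}$. Then*

$$\frac{\min\{1,s_-\}^{2d}}{mK\,d!}\,\mathbb I\preceq E[V_kV_k^\top]\preceq m(d+1)^2(2d-1)!!\,\max\{1,s_+\}^{2d}\,\mathbb I. \tag{7}$$

The regret analysis needs only the next two lemmas. Define

$$H(x)=\frac{V(x)V^\top(x)}{1+\|V(x)\|_F^2/\epsilon}.$$

**Lemma 1.** *Under Assumptions 1 and 2, for any sequence of incentives,*

$$\|\Delta_k\|=(\epsilon+\lambda_k)^{-1},\qquad \tilde\theta_k=\epsilon\Delta_k\tilde\theta_0, \tag{8}$$

$$\Delta_k-\Delta_{k+1}\succeq\Delta_kH(x_{k+1})\Delta_k\succeq0. \tag{9}$$

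*Proof.* By the matrix inversion lemma, $\Delta_k=(\epsilon\mathbb I+S_k)^{-1}$. Since $p_k=-V_k^\top\theta^*$, updates (4) and (6) multiply $\tilde\theta_k$ and $\Delta_k$ on the left by the same matrix $\mathbb I-L_kV_k^\top$. This gives (8). For (9), insert $\mathbb I+V_k^\top\Delta_kV_k\preceq(1+\|V_k\|_F^2/\epsilon)\mathbb I$ into (5) and (6). ∎

**Lemma 2.** *Let Assumptions 1–3 hold. Let $w_k\sim\mathcal N(0,\Sigma_k)$ be independent, with $a\mathbb I\preceq\Sigma_k\preceq b\mathbb I$ for constants $0<a\le b$. Suppose that $p_k=w_k$ for $k$ in a set $\mathcal P$ of probing times. Suppose also that $w_0,\dots,w_{k-1}$ determine whether $k\in\mathcal P$, and determine $p_k$ when $k\notin\mathcal P$. Then*

$$E\sum_{k\in\mathcal P}\|\Delta_k\|^2<\infty.$$

*Proof.* Put $\xi_k=-M^{-1}w_k$. On the unit ball, the densities of the $\xi_k$ have a common positive lower bound. A nonzero polynomial cannot vanish on a ball, so $\int_{\|x\|\le1}H(x)\,dx\succ0$ by Assumption 3. Hence $EH(\xi_k)\succeq\gamma\mathbb I$ for some $\gamma>0$ and all $k$.

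For $k\in\mathcal P$ we have $x_{k+1}=\xi_k$, and $\xi_k$ is independent of the pair $(\Delta_k,\mathbf 1_{k\in\mathcal P})$. Taking traces and expectations in (9) gives

$$E\operatorname{tr}(\Delta_k-\Delta_{k+1})\ge\gamma\,E\left[\mathbf 1_{k\in\mathcal P}\operatorname{tr}\Delta_k^2\right]\ge\gamma\,E\left[\mathbf 1_{k\in\mathcal P}\|\Delta_k\|^2\right].$$

The sum over $k$ of the left side telescopes and is at most $\operatorname{tr}\Delta_0$. ∎

Consistency under constant probing follows at once. The bounds on $\Sigma_k$ are absent from [5, Theorem 2], which is false if $\Sigma_k$ may decay arbitrarily fast (Example 4).

**Theorem 2.** *Let Assumptions 1–3 hold, and let $p_k\sim\mathcal N(0,\Sigma_k)$ be independent with $a\mathbb I\preceq\Sigma_k\preceq b\mathbb I$, where $0<a\le b$. Then $\theta_k\to\theta^*$ a.s.*

*Proof.* Lemma 2 with $\mathcal P=\{0,1,\dots\}$ gives $\Delta_k\to0$ a.s. Now use (8). ∎

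## III. REGRET OF THE SWITCHING INCENTIVE LAW

The average regret is

$$\mathcal R_k=\frac1k\sum_{t<k}r_t,\qquad r_t=\|x_{t+1}-x^d\|^2.$$

Fix $C>0$ and $0<\delta_n<\delta_c$, and put $f(T)=C(\log T)^{\delta_n}$ and $g(T)=C(\log T)^{\delta_c}$. With independent $w_k\sim\mathcal N(0,\mathbb I)$, the law of [5] is

$$p_k=\begin{cases}-V^\top(x^d)\theta_k,&k\in[\tau_i,\sigma_i),\\ w_k,&k\in[\sigma_i,\tau_{i+1}),\end{cases} \tag{10}$$

where $\sigma_0=0$, $\min\emptyset=\infty$, and

$$\tau_{i+1}=\min\{t\ge\sigma_i:\lambda_t\ge g(T_t)\},\qquad \sigma_i=\min\{t\ge\tau_i:\lambda_t<f(T_t)\}.$$

For $T_t\le\mathrm e$ the thresholds are undefined or fail to satisfy $f<g$, so we let the initial probing phase last at least until $T_t>\mathrm e$. Let $\mathcal P$ be the set of probing times, which satisfies the hypothesis of Lemma 2. By the definition of the switching times, whenever $T_t>\mathrm e$,

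$$t\notin\mathcal P\ \Rightarrow\ \lambda_t\ge f(T_t),\qquad\qquad t\in\mathcal P\ \Rightarrow\ \lambda_t<g(T_t). \tag{11}$$

**Theorem 3.** *Let Assumptions 1–3 hold, and let the planner use (4)–(6) and (10).*

*(a) Almost surely on the event $\{T_k\to\infty\}$, we have $\theta_k\to\theta^*$ and*

$$\lim_{k\to\infty}\mathcal R_k=0.$$

*This event is certain if some $\Phi_i$ contains the monomial $x_i$.*

*(b) On the complementary event, $x_k\to0$ and $\mathcal R_k\to\|x^d\|^2$.*

*Proof.* For $t\notin\mathcal P$, equations (2), (3) and (10) give $M(x_{t+1}-x^d)=V^\top(x^d)\tilde\theta_t$. By (8), there is a constant $B$ such that

$$r_t\le B\|\Delta_t\|^2\le B/\epsilon^2\qquad(t\notin\mathcal P). \tag{12}$$

Thus $x_{t+1}$ either lies in a fixed ball or equals the Gaussian vector $\xi_t=-M^{-1}w_t$, and so $\sup_tE\|V_t\|_F^2<\infty$. Consider

$$Y=\sum_{t\ge0}\frac{\|V_t\|_F^2}{(t+1)^2},\qquad Z=\sum_{t\in\mathcal P}\|\Delta_t\|^2r_t.$$

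We have $EY<\infty$. By independence and Lemma 2,

$$EZ=E\|\xi_0-x^d\|^2\cdot E\sum_{t\in\mathcal P}\|\Delta_t\|^2<\infty.$$

Hence $Y$ and $Z$ are finite a.s. Note that $T_k\le Yk^2$. Now suppose that $T_k\to\infty$.

*Exploitation.* For large $t\notin\mathcal P$, (8) and (11) give $\|\Delta_t\|\le1/f(T_t)\to0$. By (12), these times contribute $o(k)$ to $\sum_{t<k}r_t$.

*Probing.* Take $k$ with $T_k>\mathrm e$. For $t\in\mathcal P$ with $t<k$, either $\lambda_t\le T_t\le\mathrm e$ or $\lambda_t<g(T_t)\le g(Yk^2)$. Since $\|\Delta_t\|^{-1}=\epsilon+\lambda_t$,

$$\sum_{t\in\mathcal P,\ t<k}r_t\le\left(\epsilon+\mathrm e+g(Yk^2)\right)^2Z=O\left((\log k)^{2\delta_c}\right). \tag{13}$$

Adding the two contributions gives $\mathcal R_k\to0$. We saw that $\Delta_t\to0$ outside $\mathcal P$, and Lemma 2 gives the same along $\mathcal P$, so $\theta_t\to\theta^*$ by (8). If $\Phi_i$ contains $x_i$, then $V$ has an entry equal to $1$, so $T_k\ge k$. This proves (a).

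If $T_k$ is bounded, then $V_k\to0$, so $x_{k+1}=M^{-1}V_k^\top\theta^*\to0$ by (2). This proves (b). ∎

Under Assumption 3, then, $\mathcal R_k\to0$ a.s. if and only if $x^d=0$ or $T_k\to\infty$ a.s. Without Assumption 3 the conclusion fails. Theorem 3 therefore establishes [5, Theorem 3] in every case in which it is true. In those cases $E\mathcal R_k\to0$ as well, because the bound $r_t\le B/\epsilon^2+\|\xi_t-x^d\|^2$ keeps $\mathcal R_k$ bounded in $L^2$.

**Remark.** The proof uses only (11) and the fact that the mode is chosen from past data. It therefore covers any other such convention for the steps with $T_t\le\mathrm e$. It also covers the reading $C\log(T^\delta)$ of the thresholds printed in [5], with $(\log k)^2$ in (13).

Inequality (9) also gives a rate, which [5] does not state.

**Corollary 1.** *Under the hypotheses of Theorem 3, almost surely on $\{T_k\to\infty\}$, the total regret of the exploitation steps is finite and*

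$$\mathcal R_k=O\left(k^{-1}(\log k)^{2\delta_c}\right).$$

*Proof.* Evaluate the quadratic forms in (9) at $\epsilon\tilde\theta_0$, use (8), and sum over time to obtain

$$\sum_t\tilde\theta_t^\top H(x_{t+1})\tilde\theta_t\le\epsilon\|\tilde\theta_0\|^2.$$

For $t\notin\mathcal P$, the point $x_{t+1}$ stays in a fixed ball centered at $x^d$, on which $V$ is bounded and Lipschitz. Hence $\sum_{t\notin\mathcal P}\|V_t^\top\tilde\theta_t\|^2<\infty$. For such $t$,

$$M(x_{t+1}-x^d)=V_t^\top\tilde\theta_t+\left(V(x^d)-V(x_{t+1})\right)^\top\tilde\theta_t.$$

The last term is $o(\|x_{t+1}-x^d\|)$ because $\tilde\theta_t\to0$. So $r_t\le4\|M^{-1}\|^2\|V_t^\top\tilde\theta_t\|^2$ for all large $t\notin\mathcal P$, and $\sum_{t\notin\mathcal P}r_t<\infty$. Now add (13). ∎

## IV. EXAMPLES

**Example 1 (the game simulated in [5]).** Take $n=2$, $\Phi_i=x_i(1,x_1,x_2)^\top$, $C=10^{-2}$, $\delta_n=3.5$ and $\delta_c=3.8$. Assumption 3 holds and $\Phi_i$ contains $x_i$. For every $M$ satisfying Assumption 1 and every $x^d$, $\theta_0$ and $\epsilon$, we get $\theta_k\to\theta^*$ and $\mathcal R_k=O(k^{-1}(\log k)^{7.6})$ a.s.

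**Example 2 (Assumption 3 is necessary).** If the assumption fails, some $u\ne0$ has $V^\top(\cdot)u\equiv0$. Then $E[V_kV_k^\top]$ is singular and $\lambda_k=0$ for all $k$. The planner probes forever, and the law of large numbers gives $\mathcal R_k\to E\|\xi_0-x^d\|^2>0$ a.s.

**Example 3 (case (b) occurs).** Take $n=m=1$, $M=2$ and $\Phi=x^2$, so that $\theta^*=1$ and $\lambda_k=T_k$. Let $x^d=\frac12$, $\epsilon=1$ and $\theta_0=-99$, with the thresholds of Example 1. By (8),

$$\theta_k=\frac{T_k-99}{T_k+1}.$$

Suppose that $9\le T_k<99$. Then $g(T_k)<10^{-2}\cdot5^4<\lambda_k$, so step $k$ exploits and $V_k=\theta_k$. Consequently,

$$0\le T_{k+1}-T_k=\frac{(99-T_k)^2}{(T_k+1)^2}\le\frac{90}{100}(99-T_k),$$

and $9\le T_{k+1}<99$. Since $T_1=w_0^2$ lies in $[9,99)$ with positive probability, $\mathcal R_k\to\frac14$ with positive probability.

**Example 4 (the auxiliary theorems of [5]).** Take $n=1$, $\Phi=(x,x^2)^\top$, $\Sigma=1$ and $M=\mu>0$. Then $E[V_kV_k^\top]=\operatorname{diag}(1,4\mu^{-2})$. The lower constant printed in [5, Theorem 1] tends to infinity as $\mu\to\infty$, and the upper one stays bounded as $\mu\to0$. Neither bound can therefore hold for all $\mu$.

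Next take $\Phi=x^2$, $\theta_0\ne\theta^*$ and $p_k\sim\mathcal N(0,2^{-k})$. Then $\sup_kT_k$ has finite mean, so $\tilde\theta_k=\epsilon\tilde\theta_0/(\epsilon+T_k)$ has a nonzero limit a.s. Thus $\Sigma_k\succ0$ alone does not give consistency.

## APPENDIX: PROOF OF THEOREM 1

The matrix $VV^\top$ is block diagonal. It therefore suffices to bound $Eq(x)^2$ for $q=u^\top\partial\Phi_i/\partial x_i$, where $u\in\mathbb R^m$ is a unit vector, $x=Az$, $A=M^{-1}\Sigma^{1/2}$ and $z\sim\mathcal N(0,\mathbb I)$. By Assumption 3, $q=\sum_\alpha q_\alpha x^\alpha$ has degree at most $d$ and at most $m$ terms, and

$$1\le\sum_\alpha q_\alpha^2\le(d+1)^2.$$

For the upper bound, the Cauchy–Schwarz inequality gives $q^2\le(d+1)^2\sum_\alpha x^{2\alpha}$, summed over the terms of $q$. Hölder's inequality gives $Ex^{2\alpha}\le(2d-1)!!\max\{1,s_+\}^{2d}$.

For the lower bound, let $\varphi$ be a polynomial of degree at most $j\le d$. Expand $\varphi(Az)=\sum_{|\beta|\le j}b_\beta h_\beta(z)$ in products of orthonormal Hermite polynomials, so that $E\varphi(x)^2=\sum_\beta b_\beta^2$. In one variable, $h_l'=\sqrt l\,h_{l-1}$ and $|h_l(0)|\le1$. These two facts give, respectively,

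$$s_-^2\,E\|\nabla\varphi(x)\|^2\le E\|A^\top\nabla\varphi(x)\|^2=\sum_\beta|\beta|b_\beta^2\le j\,E\varphi(x)^2,$$

$$\varphi(0)^2\le K\,E\varphi(x)^2.$$

Apply the first inequality $|\alpha|$ times, starting from $q$, and then apply the second to $\partial^\alpha q$. This yields

$$q_\alpha^2\le\left(\partial^\alpha q(0)\right)^2\le K\,d!\,\min\{1,s_-\}^{-2d}\,Eq(x)^2.$$

Summing over the at most $m$ terms of $q$ proves (7). ∎
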